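\documentclass[12pt]{article}

\usepackage{palatino}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}

\begin{document}

\title{\textbf{A Short Proof of Stochastic Stability in Schelling's Segregation Model with Markovian Contagion}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the Pollicott--Weiss version of Schelling's model on a torus, with log-linear swaps scheduled by a random walk on pairs of vertices. Istrate showed that its stochastically stable states are maximally segregated. We give a short proof that uses no resistance trees. When the number of agents of each color is fixed, and the walk is irreducible and depends neither on the configuration nor on the noise level, the stationary distribution is the \textit{product} of a Gibbs distribution and the stationary distribution of the walk. Istrate's theorem can be read off this formula. So can its converse, which his paper leaves open.
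\end{abstract}

\section{Introduction}

Schelling's model \cite{schelling} is a standard example of a global pattern produced by local preferences. Agents of two colors live on the vertices of a graph, favor neighbors of their own color, and occasionally trade places. Large monochromatic regions form, although no agent aims to create them.

Such a system has many equilibria. \textit{Stochastic stability}, introduced by Foster and Young \cite{foster-young}, chooses among them: one lets the agents make mistakes, and asks which states keep a positive long-run probability as mistakes become rare. For several versions of Schelling's model with uniformly random activation, these are the most segregated states \cite{young,zhang}.

It is natural to ask whether this conclusion depends on the order of activation. Istrate, Marathe and Ravi \cite{imr} studied that question for the diffusion of norms, modeling \textit{contagion} by a random walk that designates the next active agent. Istrate \cite{istrate} brought such schedulers to the Pollicott--Weiss version \cite{pollicott-weiss} of Schelling's model. His main theorem says that every stochastically stable state is maximally segregated. The argument relies on Young's characterization of stable states by spanning trees of minimum resistance. It reverses a path in such a tree, reattaches the detached subtrees in four cases, and compares resistances in four more.

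Our aim is to replace this argument by a direct computation. Updating any one pair preserves a Gibbs distribution, the same one for all pairs. The scheduler never looks at the configuration, so the product of that distribution with the stationary distribution of the walk is stationary for the whole system. It only remains to let the noise vanish. This also proves the converse, asked for in \cite[Section 5]{istrate}, and of the conditions imposed there on the walk it needs only irreducibility.

The ingredients are classical. The Gibbs distribution of log-linear dynamics goes back, in game theory, to Blume \cite{blume}; see \cite{young,zhang} for segregation models. That updates preserving a common distribution can be composed and mixed is a basic principle of Markov chain Monte Carlo \cite{hastings,geman,fishman}. The closest precedent is \cite[Theorem 9(i)]{imr}, which applies this principle to periodic schedulers for the diffusion of norms. For random-walk schedulers, however, that paper asserts that the stationary distribution is in general not a product, and turns to trees. What we add is the observation that it is a product.

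\section{Preliminaries}

A Markov chain on a finite set is \textit{irreducible} if every state can be reached from every state with positive probability. The only result we use without proof is the following textbook fact \cite[Section 1.5]{levin-peres}.

\begin{proposition}\label{prop:unique}
An irreducible Markov chain on a finite set has exactly one stationary distribution, and this distribution gives positive probability to every state.
\end{proposition}

\begin{definition}
Let $(M_\beta)_{\beta>0}$ be irreducible Markov chains on the same finite set, with stationary distributions $\mu_\beta$. A state $s$ is \emph{stochastically stable} if $\liminf_{\beta\to\infty}\mu_\beta(s)>0$.
\end{definition}

This is the notion used in \cite{istrate}, where the noise level is $\exp(-\beta)$.

\section{The model}

Let $G$ be the $N\times N$ torus with the four-point neighborhood. We write $V$ for its vertex set and $x\sim v$ for adjacency. Every vertex holds one agent, red $(+1)$ or blue $(-1)$. We fix the number of red agents, and denote by $\Omega\subseteq\{\pm1\}^V$ the set of \textit{configurations} with that many red vertices.\footnote{The state space in \cite{istrate} is written with all of $\{\pm1\}^V$. Swaps conserve the number of red agents, so this number must be fixed for the stationary distribution to be unique. Nothing is lost: every stationary distribution on the larger space is a mixture of those computed below.}

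In configuration $w$, an agent $i$ located at $v$ has utility $r\sum_{x\sim v}w_vw_x+\epsilon_i$, where $r>0$ is common to all agents and $\epsilon_i$ is a constant. The sum counts like neighbors minus unlike neighbors.

\begin{definition}\label{def:contagion}
\textbf{[Markovian contagion]} A scheduler is an irreducible stochastic matrix $D$ indexed by $V\times V$, depending neither on the configuration nor on the noise level. If $e$ was the last scheduled pair, the next one is $f$ with probability $D(e,f)$.
\end{definition}

\begin{observation}\label{obs:covers}
The schedulers of \cite{istrate} satisfy $D(e,e)>0$ and $D(e,f)>0\Leftrightarrow D(f,e)>0$, and their graph of possible transitions is connected. They are therefore irreducible, and Definition~\ref{def:contagion} includes all of them.
\end{observation}

For a pair $f=(u,v)$, let $w^f$ be the configuration obtained from $w$ by exchanging the colors at $u$ and $v$, and put
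\[
U_f(w)=r\sum_{x\sim u}w_uw_x+r\sum_{x\sim v}w_vw_x .
\]
This is the total utility of the agents at $u$ and $v$, without their constants $\epsilon_i$. When $f$ is scheduled, they follow the \textit{log-linear rule}: they swap with probability
\begin{equation}\label{eq:logit}
\frac{\exp(\beta U_f(w^f))}{\exp(\beta U_f(w))+\exp(\beta U_f(w^f))},
\end{equation}
and otherwise stay in place. Including the two constants would add the same amount to all three exponents, leaving (\ref{eq:logit}) unchanged. If $w_u=w_v$, in particular if $u=v$, both outcomes give the configuration $w$.

Let $P_f$ be the transition matrix of this update on $\Omega$. A \textit{state} of the system consists of a configuration and the last scheduled pair. The dynamics is thus the Markov chain on $\Omega\times(V\times V)$ with transition probabilities
\begin{equation}\label{eq:chain}
M_\beta\bigl((w,e),(w',f)\bigr)=D(e,f)\,P_f(w,w').
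\end{equation}

\begin{definition}
Let $c(w)$ be the number of red-blue edges of $G$ in configuration $w$. We call $w$ \emph{maximally segregated} if it minimizes $c$ over $\Omega$, and write $\Omega^*$ for the set of such configurations.
\end{definition}

\section{Main result and its interpretation}

\begin{theorem}\label{thm:main}
Let $D$ be a scheduler as in Definition~\ref{def:contagion}, with stationary distribution $\nu$. For every $\beta>0$ the chain $M_\beta$ is irreducible, and its stationary distribution is
\[
\mu_\beta(w,e)=\pi_\beta(w)\,\nu(e),
\qquad\text{where}\quad
\pi_\beta(w)=\frac{\exp(-2r\beta\,c(w))}{\sum_{z\in\Omega}\exp(-2r\beta\,c(z))}.
\]
The set of stochastically stable states is exactly $Q=\Omega^*\times(V\times V)$.
\end{theorem}

By Observation~\ref{obs:covers}, this contains \cite[Theorem 1]{istrate}, which states that the stable states form a subset of $Q$. It also explains that result: \textbf{at every noise level, the stationary distribution of the configuration is the same under Markovian contagion as under uniformly random scheduling.}

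\begin{proof}
Write $\pi=\pi_\beta$.

\medskip\noindent
\textit{Step 1: each update preserves $\pi$.}
Fix $f=(u,v)$ and a configuration $w$ with $w^f\neq w$. The swap can change whether an edge is red-blue only if that edge has exactly one endpoint in $\{u,v\}$. Each such edge occurs exactly once in $U_f$, contributing $-r$ if it is red-blue and $+r$ otherwise. Hence
\[
U_f(w^f)-U_f(w)=-2r\bigl(c(w^f)-c(w)\bigr),
\]
and (\ref{eq:logit}) becomes
\[
P_f(w,w^f)=\frac{\pi(w^f)}{\pi(w)+\pi(w^f)}.
\]
Since $(w^f)^f=w$, and $P_f$ has no other nonzero entries off the diagonal, we get $\pi(w)P_f(w,w')=\pi(w')P_f(w',w)$ for all $w,w'\in\Omega$. Summing over $w$ gives $\pi P_f=\pi$.

\medskip\noindent
\textit{Step 2: the product is stationary.}
Start from the distribution $\pi(w)\nu(e)$ and make one step of (\ref{eq:chain}). The probability of arriving at $(w',f)$ is
\begin{align*}
\sum_{w,e}\pi(w)\nu(e)\,D(e,f)P_f(w,w')
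&=\Bigl(\sum_w\pi(w)P_f(w,w')\Bigr)\Bigl(\sum_e\nu(e)D(e,f)\Bigr)\\
&=\pi(w')\,\nu(f).
\end{align*}

\medskip\noindent
\textit{Step 3: there is no other stationary distribution.}
Take a state $(w,e)$ and a pair $f$. As $D$ is irreducible, the scheduler can go from $e$ to $f$ in one or more steps. The probability (\ref{eq:logit}) lies strictly between $0$ and $1$, so on the way the agents may decline every swap, or accept only the last one. Thus both $(w,f)$ and $(w^f,f)$ are reachable from $(w,e)$. Any two configurations in $\Omega$ differ by a sequence of swaps, so $M_\beta$ is irreducible, and Proposition~\ref{prop:unique} gives uniqueness.

\medskip\noindent
\textit{Step 4: vanishing noise.}
Let $c^*$ be the minimum of $c$ on $\Omega$. As $\beta\to\infty$,
\[
\mu_\beta(w,e)=\nu(e)\,\frac{\exp\bigl(-2r\beta(c(w)-c^*)\bigr)}{\sum_{z\in\Omega}\exp\bigl(-2r\beta(c(z)-c^*)\bigr)}
\longrightarrow
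\begin{cases}
\nu(e)/|\Omega^*| & \text{if } w\in\Omega^*,\\
0 & \text{otherwise.}
\end{cases}
\]
By Proposition~\ref{prop:unique}, $\nu(e)>0$ for every $e$. The limit is therefore positive exactly on $Q$.
\end{proof}

Two features of the proof deserve comment. First, detailed balance is used only for one pair at a time. It generally fails for $M_\beta$ itself: if $w^f\ne w$ and the pairs $e,f$ have different sets of endpoints, a transition $(w,e)\to(w^f,f)$ cannot be reversed in one step. This is what complicates the path reversal in \cite{istrate}. Checking stationarity directly avoids the difficulty.

Second, the role of \textit{nonadaptiveness}, emphasized in \cite{istrate}, is visible in Step 2. The double sum factors because $D(e,f)$ does not depend on $w$.

\section{Outlook and Further Work}

The geometry of the torus played no part, so Theorem~\ref{thm:main} holds, with the same utilities and the same proof, on any finite simple graph. Step 2 is more general still, since it needs only that all the updates preserve one distribution. This is the case for the single-agent updates in the diffusion of norms, as shown in the proof of \cite[Theorem 9(i)]{imr}. The stationary distribution under irreducible contagion is therefore a product in that model as well, contrary to the remark preceding Theorem 10 there.

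Our argument says nothing about the time needed to approach stationarity, where the choice of $D$ does matter. Nor does it cover schedulers that observe the configuration, or simultaneous updates of interacting pairs. It would be interesting to know which of these still select the maximally segregated states.

\end{document}
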